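# Look-Ahead Graph Optimization Learns a Finite Parameter Within a Polylogarithmic Factor of the Best One-Neighbor Protocol on Every Known Undirected Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—In decentralized Bayesian learning with graph optimization, each agent listens to one neighbor per round, and the connections are revised as the posteriors evolve. We ask how close such a scheme can come to the fastest possible learning. We consider $K$ hypotheses, $M$ agents on a connected undirected graph, and observations that are independent across agents and rounds. The graph and the likelihoods are known but otherwise arbitrary. Let $T^\star$ be the least time in which a one-neighbor protocol can identify the truth with probability $2/3$, given unlimited messages, unlimited computation and data-dependent connections. We give a randomized polynomial-time algorithm that alternates posterior and graph updates, exchanges only belief vectors, and reaches error $\delta$ in $O(T^\star\log^5M\,\log(K/\delta))$ rounds. With exact graph updates, the factor $\log^5M$ disappears. The key result is that, when information is measured in squared Hellinger distance, adaptive connections gain at most a universal constant factor over the best fixed schedule of equal length. We also show that if the graph may be optimized only $R\le\log_2K$ times, the worst-case slowdown is $K^{1/R}$ up to factors polylogarithmic in $K$. In contrast, always listening to the neighbor with the highest information gain can take linear time on a complete graph where logarithmic time suffices.**

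***Index Terms*—Bayesian learning, social learning, graph optimization, information heterogeneity, Hellinger distance, adaptivity gap, instance optimality.**

## I. Introduction

Learning agents seldom hold equally useful data. One agent may separate hypotheses that all the others confuse, and which agent matters can depend on what has already been learned. When communication is scarce, the choice of whom to listen to is therefore part of the inference problem.

The BayGO framework of AlShammari, Weeraddana and Bennis [1] builds on this observation. It alternates between updating the posteriors and optimizing the graph, and it connects each agent to the single neighbor that appears most informative. Its simulations compare the result with star and fully connected topologies. The underlying question is broader: can such an alternation compete with *every* way of choosing one neighbor per round? We show that it can, for known finite models on undirected graphs, provided that the graph update looks several rounds ahead.

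### A. Related Works

The rate of log-linear social learning is a centrality-weighted sum of Kullback–Leibler (KL) divergences [2], [3], and its finite-time bounds involve the mixing properties of the weights [4], [5]. The min-rule of [6] has a network-independent asymptotic rate, and [7] studies the limits of decentralized decision-making on a given graph. These works do not compare learning times with the best data-dependent choice of neighbors.

Choosing neighbors is a form of sequential experimental design [8], whose networked version in [9] selects sensing actions. For noiseless tests, the halving argument of [10] is within a logarithmic factor of optimal. That argument is combined with routing costs in [11], and the cost of limited adaptivity is studied in [12]. For noisy tests, the guarantees of [13], [14] depend on a separation parameter of the likelihoods, while [15] treats binary classification. Our setting has arbitrary likelihoods, and many agents choose experiments in parallel on the basis of different information. Constant adaptivity gaps are known for submodular rewards of *independent* items [16]. Here the items are correlated through the unknown parameter.

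Reversing time turns a fixed listening schedule into a telephone multicast [17]. For reaching $k$ of $t$ terminals, [18] gives a polynomial-time $\tilde O(t^{1/3})$ approximation. Polylogarithmic guarantees for related degree-bounded problems are given in [19] for bounded treewidth and in [20] in quasi-polynomial time. These results do not supply the subroutine we need, so we include a self-contained one.

Our proofs borrow several devices. The reference world in Appendix B adapts the majority vote of [10], using a metric median as in [21]. Inequality (11) is a truncated form of Hellinger subadditivity [22], [23]. Weighting the pairs of hypotheses that must be separated is an idea of [24], and the entropy budget in Appendix F is used as in [25]. Appendix D draws on pairing [17], separator hierarchies [19], separator reduction [26], random ball carving [27] and exponential prices [28].

### B. Contributions and Organization

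All results assume a finite parameter set, a known connected undirected graph, known likelihoods and independent observations.

- We prove that adaptive connections increase the Hellinger information gain by at most a universal constant factor, for every distribution on the hypotheses (**Theorem 1**).
- We give a polynomial-time alternating algorithm that identifies the truth within a polylogarithmic factor of the optimal time on every instance. The same holds for estimation in any metric, at twice the error radius (**Theorem 2** and **Corollary 2**). To our knowledge, no earlier neighbor-selection rule has such a guarantee.
- We determine, up to polylogarithmic factors, the worst-case cost of optimizing the graph only $R$ times when identifying the truth (**Theorem 3**).
- We show that one run serving a designated agent approximately matches the Bayes risk of all $T$-round protocols for all bounded losses. The slowdown is proportional to the prior entropy (**Theorem 4**).
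- We show that maximizing information gain one round at a time can be exponentially slower than the optimum (**Section IV**).

*Paper Organization:* Section II gives the model, Section III the algorithm and its guarantees, and Section IV two exact comparisons. Section V concludes. The proofs are in the appendix.

*Notation:* For laws $P,Q$ with densities $p,q$, we write $h^2(P,Q)=1-\int\sqrt{pq}=\frac12\|\sqrt p-\sqrt q\|^2$. We use the standard inequalities $\mathrm{TV}\le\sqrt2\,h$ and $D_{\rm KL}\ge2h^2$. Entropy in nats is denoted by $H$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## II. System Model and Problem Formulation

There are $M\ge2$ agents and a set $\Theta$ of $K\ge2$ hypotheses, which contains the true parameter $\theta^*$.

*Assumption 1:*

(a) The physical graph is undirected and connected.

(b) In round $t$, agent $i$ observes $Z_i^t\sim P_{i,\theta^*}$, independently across agents and rounds.

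(c) The agents know the graph and the laws $P_{i,\theta}$, and they share a random seed.

An observation may be an input–label pair with an agent-specific input distribution. Likelihood ratios need not be bounded, and agents may be completely uninformative.

*Definition 1:* In each round of a *one-neighbor protocol*, every agent makes its observation, chooses at most one neighbor, and receives that neighbor's message. Its choice and its own message are arbitrary functions of its history, which consists of the seed, its observations and the messages it received in earlier rounds. Several agents may listen to the same speaker, who is not told who listens.

*Remark 1:* The message count in [1] charges one posterior per agent per round, although its algorithm reads all neighboring posteriors in order to score them. Definition 1 enforces the budget literally. Some knowledge of the likelihoods is then unavoidable: the center of a star needs $\Omega(M)$ rounds to find a single informative leaf whose position is unknown.

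Let $\Delta$ be a pseudometric on $\Theta$, such as a distance between predictive distributions, and let $\varepsilon\ge0$.

*Definition 2:* The *optimal learning time* $T^\star(\varepsilon)$ is the least $T\ge1$ with the following property. For each agent $r$, some $T$-round protocol lets $r$ output $\hat\theta$ with

$$\mathbb P_\theta\big(\Delta(\hat\theta,\theta)\le\varepsilon\big)\ge 2/3\qquad\text{for all }\theta\in\Theta. \tag{1}$$

We assume that this time is finite. *Identification* is the case of the discrete metric with $\varepsilon=0$, for which we write $T^\star$. The benchmark may devote the whole network to one agent, so it is also a lower bound for protocols that serve all agents together.

## III. Distributed Learning With Look-Ahead Graph Optimization

### A. Modeling What an Agent Can Collect

A *schedule of length $T$ at $r$* is a subtree of the physical graph, rooted at $r$, whose edges carry labels in $\{1,\dots,T\}$. The labels increase strictly along every path toward $r$, and the edges from a vertex to its children have distinct labels. Let $\mathcal S_r(T)$ be the family of vertex sets of these schedules.

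To execute a schedule, each parent listens to each child in the round given by the label. If every agent forwards the normalized product of its own likelihood vector and those it has received, then $r$ obtains the joint likelihood with no double counting.

Call $Y_i=(Z_i^1,\dots,Z_i^T)$ the *block* of agent $i$. A *probing strategy* opens distinct blocks one at a time. It uses the seed and the blocks already opened to decide which block to open next and when to stop. Its *transcript* records the seed, the opened agents and their blocks.

*Lemma 1:* For every $T$-round protocol and every agent $r$, there is a probing strategy whose transcript determines the history of $r$ and whose set of opened agents always belongs to $\mathcal S_r(T)$.

*Proof:* See Appendix A. □

### B. Information Gain and the Value of Adaptivity

For a set $S$ of agents, the squared Hellinger distance between the laws of their blocks is

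$$h_S^2(\theta,\theta')=1-\prod_{i\in S}\big(1-h^2(P_{i,\theta},P_{i,\theta'})\big)^T .$$

For a distribution $q$ on $\Theta$, define the *Hellinger information gain*

$$G_q(S)=\sum_{\theta,\theta'}q(\theta)q(\theta')\,h_S^2(\theta,\theta'). \tag{2}$$

This objective does not involve $\theta^*$. It is monotone and submodular in $S$, and $G_q(\emptyset)=0$. For a protocol $\Pi$, define $G_q(\Pi)$ in the same way, using the laws of the history of $r$ under the different hypotheses.

*Theorem 1:* Let Assumption 1 hold. For every $T$-round protocol $\Pi$, every agent $r$ and every $q$,

$$G_q(\Pi)\le432\max_{S\in\mathcal S_r(T)}G_q(S). \tag{3}$$

*Proof:* See Appendix B. □

*Remark 2:* No such inequality holds for mutual information. Let the center of a star observe a uniform index among $m$ leaves, and let only the indexed leaf observe a uniform $m$-bit word. One adaptive round gains $\log_2m+m$ bits, whereas one fixed round gains $\log_2m+1$.

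### C. Learning Time Analysis

An $(\alpha,\beta)$ *graph step* is a possibly randomized routine that returns a schedule at $r$ of length at most $\beta T$, where $\beta\ge1$. The schedule uses only agents within distance $T$ of $r$, and its vertex set $S$ satisfies

$$\mathbb E\,G_q(S)\ge\alpha\max_{S'\in\mathcal S_r(T)}G_q(S').$$

Exact maximization is a $(1,1)$ graph step.

Let $F=\{(\theta,\theta'):\Delta(\theta,\theta')>2\varepsilon\}$ be the set of pairs that must be separated. Given a posterior $\mu$, put

$$w(\theta,\theta')\propto\big(\mu(\theta)\mu(\theta')\big)^{1/4}\,\mathbf 1_F(\theta,\theta'),\qquad q(\theta)=\sum_{\theta'}w(\theta,\theta'), \tag{4}$$

where $w$ sums to one. If all the weights vanish, $q$ is arbitrary. Weighting pairs keeps the network testing even when the posterior is confident and wrong.

**Algorithm 1: Look-ahead graph optimization**

*Inputs:* horizon $T$, number of phases $n$, pair set $F$, and an $(\alpha,\beta)$ graph step.

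1. Choose as *leaders* a maximal set of agents at pairwise distances greater than $2T$. Their balls of radius $T$ are disjoint.
2. Each leader starts with the uniform belief $\mu$. Its ball repeats the following phase $n$ times.
   - **Sampling ($T$ rounds):** Every agent stores a fresh block. Meanwhile, $\mu$ is relayed outward along shortest paths.
   - **Graph Optimization:** Every agent computes $q$ from (4) and runs the graph step with the shared seed. All obtain the same schedule.
   - **Collection ($\beta T$ rounds):** The schedule delivers the joint likelihood of its blocks to the leader.
   - **Posterior Update:** The leader applies Bayes' rule to $\mu$.
3. In $2T$ further rounds, every agent receives the posterior of a nearest leader.

Every message is a single probability vector on $\Theta$. Since $T^\star(\varepsilon)$ need not be known, we run the algorithm afresh for $T=1,2,4,\dots$. Let $\mu_i^t$ be the output at agent $i$ of the last run completed by round $t$. Set $\gamma=1/(36\cdot432)$.

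*Theorem 2:* Let Assumption 1 hold, let $\delta\in(0,1/2)$, and take $n=\lceil 2(\alpha\gamma)^{-1}\ln(K^2/\delta)\rceil$. There is a universal constant $C$ such that, for every $\theta^*$ and every agent $i$,

$$\mathbb E_{\theta^*}\,\mu_i^t\{\theta:\Delta(\theta,\theta^*)>2\varepsilon\}\le\delta\quad\text{whenever}\quad t\ge C\,\frac\beta\alpha\,T^\star(\varepsilon)\ln\frac K\delta. \tag{5}$$

*Proof:* See Appendix C. □

The proof also describes the optimal learning time without reference to protocols. Let $\tau$ be the least $T\ge1$ such that $\max_{S\in\mathcal S_r(T)}G_q(S)\ge\gamma$ for every agent $r$ and every $q$ whose atoms are at most $1/2$.

*Corollary 1:* Under Assumption 1, identification satisfies $\tau\le T^\star\le O(\tau\log K)$.

### D. Graph Optimization in Polynomial Time

We count arithmetic operations and take the values $h^2(P_{i,\theta},P_{i,\theta'})$ as given.

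*Proposition 1:* On every connected undirected graph there is a randomized $(1/12,\,O(\log^5M))$ graph step whose running time is polynomial in $M$, $K$ and $\log T$.

*Proof:* See Appendix D. □

*Corollary 2:* Under Assumption 1, the guarantee (5) is attained after $O(T^\star(\varepsilon)\log^5M\log(K/\delta))$ rounds. Apart from evaluating likelihoods, each agent performs polynomial computation per phase.

### E. How Often Must the Graph Be Optimized?

Call a protocol *$R$-stage* if its rounds form $R$ fixed consecutive intervals, and each agent fixes all its listening choices for an interval before that interval begins. One-stage protocols are those with data-independent graph sequences.

*Theorem 3:* Consider identification under Assumption 1.

(a) For $1\le R\le\log_2K$, every instance has an $R$-stage protocol of length $O(T^\star RK^{1/R}\log^3K)$ in which each agent satisfies (1).

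(b) For all integers $R\ge1$ and $B\ge2$, there is an instance with $M\le K=2B^R$ and $T^\star\le R+1$ on which every such $R$-stage protocol needs at least $B/3$ rounds.

*Proof:* See Appendix E. □

Thus data-independent graphs can lose a factor of order $K$, and a polylogarithmic slowdown requires $\Omega(\log K/\log\log K)$ stages in the worst case. At constant $\delta$, one run of Algorithm 1 uses $O(\log K)$ stages.

### F. Learning Before the Task Is Specified

Suppose that $\theta^*$ is drawn from a prior $\pi$ and that the loss is not yet known. Run $n$ phases of Algorithm 1 with one designated leader $r$, initial belief $\pi$, and $q=\mu$ in place of (4).

*Theorem 4:* Let Assumption 1 hold. Take any loss with values in $[0,1]$ and any $T$-round protocol with which $r$ attains Bayes risk $\mathcal R$. From the posterior of the run above, $r$ can make a decision with Bayes risk at most

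$$\mathcal R+30\sqrt{H(\pi)/(\alpha n)}. \tag{6}$$

The same bound holds if the graph step $\alpha$-approximately maximizes the mutual information between $\theta\sim\mu$ and the collected blocks.

*Proof:* See Appendix F. □

The run depends on neither the loss nor the competing protocol. The last statement justifies expected KL information gain as an objective, provided that it is maximized over schedules.

## IV. Analytical Evaluation

### A. Comparison With One-Round Information Gain

Consider an idealized form of the selection principle of [1]. Agents send their entire histories and compute exact posteriors. Each listens to the neighbor whose message has the largest mutual information with $\theta$, given its own history. Ties are broken by index.

*Proposition 2:* Let $K=M\ge4$, let the graph be complete, and let agent $i$ observe $\mathbf 1\{\theta^*=i\}$. Take a prior with $\pi_1>\dots>\pi_M\ge\pi_1/2$. Under the rule above, agent 1 cannot distinguish hypotheses $M-1$ and $M$ after $M-3$ rounds. However, $T^\star\le\lceil\log_2M\rceil$.

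*Proof:* See Appendix G. □

The rule fails because nearly all agents fetch the same item, so nobody assembles information for others to collect. By Corollary 2, Algorithm 1 solves this instance in polylogarithmic time.

### B. Necessity of the Entropy Factor

*Proposition 3:* Let $\Theta=\mathbb F_2^k$ with $k\ge3$ and the uniform prior. Take a star with an uninformed center and, for each $a\ne0$, a leaf observing $\langle a,\theta^*\rangle$. Then $\tau\le2$ and $T^\star\ge k-1$. Moreover, for every protocol of at most $k-2$ rounds, there is an $a$ for which the center's error in predicting $\langle a,\theta^*\rangle$ is at least $3/8$.

*Proof:* See Appendix G. □

Any one parity can be learned exactly in one round. Hence the factor $\log K$ in Corollary 1 and the slowdown proportional to $H(\pi)$ in Theorem 4 are both necessary.

## V. Conclusion

For known finite models with independent observations on undirected graphs, alternating posterior and graph updates comes within a polylogarithmic factor of every one-neighbor protocol. Both data-independent graphs and one-round greedy selection can lose almost linear factors. We have not optimized the constants or the exponent of $\log M$. Directed physical graphs and misspecified likelihoods remain open.

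## Appendix

We use two elementary facts.

First, for any laws $(Q_\theta)$, the gain $G_q$ is the variance of the Hilbert-space vector $\sqrt{Q_\theta}$ with $\theta\sim q$. Hence, for every law $Q$,

$$G_q=1-\Big\|\sum_\theta q(\theta)\sqrt{Q_\theta}\Big\|^2\le2\sum_\theta q(\theta)\,h^2(Q_\theta,Q). \tag{7}$$

Second, let $g$ be monotone and submodular with $g(\emptyset)=0$. If a random set $A\subseteq S$ contains each element of $S$ with probability at least $1/2$, then

$$\mathbb E\,g(A)\ge g(S)/2. \tag{8}$$

To see this, order $S$ and assign each element its marginal value over its predecessors. These values sum to $g(S)$, and their sum over $A$ is at most $g(A)$.

### A. Proof of Lemma 1

Compute the history of agent $i$ after round $t$ by a recursive call $(i,t)$. The call $(i,0)$ opens $Y_i$ unless it is already open. For $t\ge1$, the call $(i,t)$ first calls $(i,t-1)$, which determines the neighbor $\sigma_i^t$ chosen by $i$. If there is one, it then calls $(\sigma_i^t,t-1)$, which determines the message received. Start from $(r,T)$.

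Put $A_T=\{r\}$ and $A_{t-1}=A_t\cup\{\sigma_i^t:i\in A_t\}$. The opened set is $A_0$. For each $j\in A_{t-1}\setminus A_t$, choose a parent $i\in A_t$ with $\sigma_i^t=j$, and label the edge $t$. The edge above $i$, if any, has a larger label. Each agent chooses at most one neighbor per round, so sibling labels differ. Thus $A_0\in\mathcal S_r(T)$.

### B. Proof of Theorem 1

By Lemma 1 and data processing, it suffices to treat the transcript laws $Q_\theta$ of a probing strategy. We compare them with the transcript law in a fictitious world where the blocks are independent and no parameter is unknown.

*Step 1: The reference world.* Write $d_i=h_{\{i\}}$, which is a pseudometric on $\Theta$. Let $m_i(\theta)$ be the least radius for which the closed $d_i$-ball around $\theta$ has $q$-mass greater than $1/2$. Let $c_i\in\Theta$ minimize $m_i$. Two sets of mass greater than $1/2$ intersect, and $m_i(\theta)$ is minimal, so

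$$d_i(\theta,c_i)\le2m_i(\theta),\qquad q\{\theta':d_i(\theta,\theta')\ge m_i(\theta)\}\ge\tfrac12. \tag{9}$$

Fix $S$ and $\theta$. Put $x=\sum_{i\in S}m_i(\theta)^2$ and $D_S(\theta)=\sum_{i\in S}d_i(\theta,c_i)^2$, so that $D_S(\theta)\le4x$.

For $\theta'\sim q$, let $A=\{i\in S:d_i(\theta,\theta')\ge m_i(\theta)\}$. Then $h_S^2(\theta,\theta')\ge g(A)$, where $g(A)=1-\exp(-\sum_{i\in A}m_i(\theta)^2)$. By (8) and (9),

$$\mathbb E_{\theta'}\,h_S^2(\theta,\theta')\ge\tfrac12(1-e^{-x}).$$

Also $\min\{1,8x\}\le9(1-e^{-x})$, by concavity and $1-e^{-1/8}>1/9$. Averaging over $\theta$ gives, for every fixed $S$,

$$\mathbb E_{\theta\sim q}\min\{1,2D_S(\theta)\}\le18\,G_q(S). \tag{10}$$

In the reference world, the blocks are independent and $Y_i\sim P_{i,c_i}^{\otimes T}$. Let $Q_0$ be the resulting transcript law, $\mathbb E_0$ its expectation, and $S$ the random opened set.

*Step 2: Comparison with the reference world.* Fix $\theta$ and write $u=h^2(Q_\theta,Q_0)$ and $W=\min\{1,2D_S(\theta)\}$. We claim that

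$$u\le12\,\mathbb E_0W. \tag{11}$$

Let $\xi_i$ be the square root of the likelihood ratio of $\theta$ to $c_i$ at $Y_i$. Then $\mathbb E_0\xi_i=1-d_i(\theta,c_i)^2$ and $\mathbb E_0\xi_i^2\le1$. The product $\Lambda=\prod_{i\in S}\xi_i$ satisfies $\mathbb E_0\Lambda=1-u$.

Let $S'$ be the longest initial part of the probe sequence with $D_{S'}(\theta)\le1/2$, and put

$$\Lambda'=\prod_{i\in S'}\xi_i,\qquad N=\Lambda'\Big/\prod_{i\in S'}\big(1-d_i(\theta,c_i)^2\big).$$

Whether a probe belongs to $S'$ is decided before its block is seen, and that block is independent of the past. Conditioning one probe at a time therefore gives

$$\mathbb E_0N=1,\qquad\mathbb E_0\Lambda'^2\le1,\qquad\mathbb E_0\Lambda'\ge\mathbb E_0\Lambda.$$

In particular, $\mathbb E_0(\Lambda'-1)^2\le2u$. The denominator of $N$ is at least $1-D_{S'}(\theta)\ge1/2$, so $N\le2\Lambda'$.

If $S'=S$, then $\Lambda\ge N(1-D_S(\theta))\ge N(1-W)$. Otherwise $W=1$, and $\Lambda\ge N(1-W)$ again. Using $z\le3+(z-1)^2/8$ and $0\le W\le1$, we obtain

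$$u\le\mathbb E_0[NW]\le2\,\mathbb E_0[\Lambda'W]\le6\,\mathbb E_0W+u/2.$$

This proves (11).

*Step 3: Averaging.* The law of $S$ under $Q_0$ does not depend on $\theta$, so the two expectations can be exchanged. By (7), (11) and (10),

$$G_q(\Pi)\le24\,\mathbb E_0\,\mathbb E_{\theta\sim q}\min\{1,2D_S(\theta)\}\le432\,\mathbb E_0\,G_q(S).$$

Since $S\in\mathcal S_r(T)$ always, (3) follows.

### C. Proof of Theorem 2 and Corollary 1

Fix a run with $T\ge T^\star(\varepsilon)$ and a leader $r$. Let $\Pi$ be a $T$-round protocol satisfying (1) at $r$, with history laws $Q_\theta$.

For $(\theta,\theta')\in F$, the $\varepsilon$-balls around $\theta$ and $\theta'$ are disjoint. Thus $\mathrm{TV}(Q_\theta,Q_{\theta'})\ge1/3$ and $h^2(Q_\theta,Q_{\theta'})\ge1/18$. Let $w,q$ be as in (4), and let $v=\sum_\theta q(\theta)\sqrt{Q_\theta}$. Both marginals of $w$ equal $q$, and

$$h^2(Q_\theta,Q_{\theta'})\le\|\sqrt{Q_\theta}-v\|^2+\|\sqrt{Q_{\theta'}}-v\|^2.$$

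Averaging over $w$ gives $G_q(\Pi)\ge1/36$. By Theorem 1,

$$\max_{S\in\mathcal S_r(T)}G_q(S)\ge\gamma. \tag{12}$$

Let $\mu_k$ be the posterior after $k$ phases. Almost surely $\mu_k(\theta^*)>0$, so we may define

$$\Psi_k=\sum_{(\theta,\theta')\in F}\left(\frac{\mu_k(\theta)\mu_k(\theta')}{\mu_k(\theta^*)^2}\right)^{1/4}.$$

If $\Psi_k=0$, it remains zero. Otherwise, condition on the past and on the set $S$ chosen in the next phase. Let $\ell_\theta$ be the likelihood ratio of $\theta$ to $\theta^*$ on the fresh blocks of $S$. Then

$$\mathbb E(\ell_\theta\ell_{\theta'})^{1/4}\le\tfrac12\mathbb E\big(\sqrt{\ell_\theta}+\sqrt{\ell_{\theta'}}\big)=1-\tfrac12\big(h_S^2(\theta,\theta^*)+h_S^2(\theta',\theta^*)\big).$$

The terms of $\Psi_k$ are proportional to $w$. Summing and applying (7), we get

$$\mathbb E[\Psi_{k+1}\mid\text{past},S]\le\Psi_k\Big(1-\sum_\theta q(\theta)h_S^2(\theta,\theta^*)\Big)\le\Psi_k\big(1-\tfrac12G_q(S)\big).$$

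Averaging over the graph step and using (12) gives $\mathbb E\Psi_n\le K^2(1-\alpha\gamma/2)^n\le\delta$.

The sum $\Psi_n$ includes the pairs $(\theta,\theta^*)\in F$. Therefore

$$\mu_n\{\theta:(\theta,\theta^*)\in F\}\le\min\{1,\Psi_n^4\}\le\Psi_n.$$

The leaders' balls are disjoint, so their phases do not interfere. By maximality, every agent is within distance $2T$ of a leader. A run lasts $n(1+\beta)T+2T$ rounds. The first run with $T\ge T^\star(\varepsilon)$ therefore ends by round $O(n\beta T^\star(\varepsilon))$, and every later run obeys the same error bound. This proves (5).

For Corollary 1, a protocol that identifies the truth satisfies

$$G_q(\Pi)\ge\tfrac1{18}\Big(1-\sum_\theta q(\theta)^2\Big). \tag{13}$$

With Theorem 1, this gives $\tau\le T^\star$. Conversely, the argument above uses $\Pi$ only through (12), and the distribution $q$ in (4) has atoms at most $1/2$. The argument thus applies with $T=\tau$. Take an exact graph step and $\delta=1/3$, and output a sample from the posterior.

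### D. Proof of Proposition 1

Write $f=G_q$ and $\mathrm{OPT}=\max_{S\in\mathcal S_r(T)}f(S)$. Restrict the graph to the ball $V$ of radius $T$ around $r$. Every vertex of $V$ lies on some schedule, so $f(V)\le M\cdot\mathrm{OPT}$. We may assume $f(V)>0$. We may also assume $T<M$, since otherwise a spanning tree collects everything. Put

$$L=\lfloor\log_2M\rfloor+1,\qquad\kappa=\lceil4LT\ln(4M)\rceil .$$

*Step 1: Separators that are cheap to connect.* In a graph $\Gamma$ with $m\le M$ vertices, call a set $X$ *balancing* if every ball of radius $\kappa$ in $\Gamma-X$ has at most $m/2$ vertices.

*Lemma 2:* If $\Gamma$ has radius at most $\kappa$, one can find in polynomial time a nonempty balancing set and a connected subgraph containing it whose degrees and diameter are $O(\kappa L)$.

*Proof:* The empty set is not balancing, and the full vertex set is. Start with $X$ equal to the full set, and put $Y=X$.

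While $|Y|\ge2$, greedily choose a maximal family of paths of length at most $4\kappa$ that join disjoint pairs of $Y$, with each vertex on at most $15\kappa$ paths. Let $Z$ be the set of vertices on exactly $15\kappa$ paths. Counting incidences gives $|Z|\le|Y|/6$. Let $U\subseteq Y$ be the set of unpaired vertices.

If $|U|\le|Y|/2$, record the paths and delete one endpoint of each from $Y$. This multiplies $|Y|$ by at most $3/4$.

Otherwise, split $U$ into $U_1,U_2$, each of size at least $|U|/3>|Y|/6$. Both sets $X_j=(X\setminus U_j)\cup Z$ are smaller than $X$. Suppose that neither is balancing. Then each $\Gamma-X_j$ has a ball of radius $\kappa$ with more than $m/2$ vertices. This ball meets $X$, because $X$ is balancing, and so it contains some $u_j\in U_j$. The two balls intersect and avoid $Z$. They therefore contain a path of length at most $4\kappa$ from $u_1$ to $u_2$ that avoids $Z$, contradicting maximality. Hence one $X_j$ is balancing. Discard the recorded paths and restart with $X=Y=X_j$.

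There are at most $m$ restarts. After the last one, $Y$ shrinks to one vertex in at most $3L$ iterations. That vertex and the recorded paths form the required subgraph. □

*Step 2: A random hierarchy.* The top cluster, at level 0, is $V$, and its *core* is $\{r\}$. Given a cluster $C$ with core $X_C$, partition $C\setminus X_C$ as follows. Take the remaining vertex of least index, and draw an independent integer $s\ge0$ with $\mathbb P(s\ge j)=(1-\frac1{4LT})^j$. Remove the ball of radius $\min\{s,\kappa\}$ around that vertex in the remaining induced graph, and repeat.

Each removed ball is a child cluster $C'$. Lemma 2 supplies its core $X_{C'}$ and a connecting subgraph $J_{C'}$, and we recurse. From level 1 onward, cluster sizes at least halve, so all levels are at most $L$. The cores are nonempty and partition $V$, so there are at most $M$ clusters.

A *port* of a cluster is a vertex that is adjacent to the cluster and lies in the core of a proper ancestor. A family of non-top clusters is *closed* if it contains the non-top ancestors of its members. For such a family $\mathcal A$, let $f(\mathcal A)$ be the value of $f$ on $r$ together with the cores of $\mathcal A$.

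*Lemma 3:* There is a random closed family $\mathcal O$ with $\mathbb Ef(\mathcal O)\ge\mathrm{OPT}/2$, together with a port $a(C)$ for each $C\in\mathcal O$, such that no port is assigned more than $LT$ times.

*Proof:* Fix the tree of an optimal schedule. It has depth at most $T$ and at most $T$ children per vertex. For a tree vertex $v$, let $C_0,C_1,\dots$ be the clusters containing it. For each of their levels $j\ge1$, let $P_j$ be the tree path from $v$ toward $r$, stopped just before its first vertex in $X_{C_0}\cup\dots\cup X_{C_{j-1}}$. Say that $v$ *survives* if $P_j\subseteq C_j$ for all these $j$.

The probability that some draw exceeds $\kappa$ is at most $Me^{-\kappa/(4LT)}\le1/4$. If $v$ has not failed before level $j$, then $P_j\subseteq C_{j-1}\setminus X_{C_{j-1}}$. Consider the first ball that touches $P_j$, and let $d$ be the distance from its center to $P_j$ in the graph remaining at that time. Conditional on touching, the event $s<d+T$ has probability at most $1/(4L)$, by memorylessness. If $d+T\le s\le\kappa$, the ball contains $P_j$. A union bound over the levels shows that $v$ survives with probability at least $1/2$.

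Let $\mathcal O$ consist of the non-top clusters that contain a survivor. Every survivor other than $r$ lies in a core of $\mathcal O$, so (8) gives the value bound. For $C_j\in\mathcal O$, choose a survivor in it and assign as port the tree vertex that follows $P_j$. This port has a tree child in $C_j$. A vertex has at most $T$ children, and each lies in at most $L$ non-top clusters. □

*Step 3: Selecting clusters.* Discard every non-top cluster that has no port, along with its descendants. This does not affect $\mathcal O$. Set

$$\eta=\frac1{6L^2T},\qquad\lambda=\frac{f(V)}{8LM^2}.$$

Maintain a stack of clusters, each with a chosen port. If $n_a$ stacked clusters use port $a$, put $\Phi=\lambda\sum_{a\in V}(1+\eta)^{n_a}$. The *price* of $a$ is the increase in $\Phi$ caused by one more use.

Visit the level-1 clusters in turn. A visit to a cluster $C$ at level $k$ has three steps.

1. Push $C$ with its cheapest port, and call the price $p_C$.
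2. Visit the children of $C$ in turn.
3. Let $f_C$ and $\Phi_C$ be the increases in $f$ and $\Phi$ since just before $C$ was pushed. If $f_C<(L+k)\Phi_C$, *reject* $C$ by popping it and everything above it.

The final stack $\mathcal A$ is closed. Summing over the accepted level-1 clusters gives

$$f(\mathcal A)\ge L\big(\Phi(\mathcal A)-\lambda M\big). \tag{14}$$

Summing over the accepted children of $C$ gives $f_C\ge(L+k+1)(\Phi_C-p_C)$. Every rejected cluster therefore satisfies

$$\Phi_C\le3L\,p_C,\qquad f_C\le6L^2p_C. \tag{15}$$

Let $\mathcal U$ consist of $\mathcal A$ and all clusters popped by the rejection of a member of $\mathcal O$. A popped cluster is popped by its lowest rejected ancestor, counting itself. Since $\mathcal O$ is closed, $\mathcal O\subseteq\mathcal U$.

When a cluster $C\in\mathcal U$ is pushed, every cluster already on the stack belongs to $\mathcal U$. Indeed, such a cluster can later be popped only by the rejection of an ancestor of $C$. If $C\in\mathcal A$, no ancestor is rejected. Otherwise the lowest rejected ancestor of $C$ lies in $\mathcal O$, and so do all higher ones.

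Let $P=\sum_{C\in\mathcal O}p_C$. By the preceding observation and submodularity, $f(\mathcal U)$ is at most $f(\{r\})$ plus the gains in $f$ recorded when the members of $\mathcal U$ were pushed. These gains telescope within $\mathcal A$ and within each popped group. By (15),

$$f(\mathcal O)\le f(\mathcal U)\le f(\mathcal A)+6L^2P. \tag{16}$$

Let $\phi_a$ be $\lambda$ plus the prices paid at port $a$ by members of $\mathcal U$. The same telescoping gives $\sum_a\phi_a\le\Phi(\mathcal A)+3LP$. Just before $C\in\mathcal O$ is pushed, $\lambda(1+\eta)^{n_a}$ equals $\lambda$ plus the prices paid at $a$ by the stacked clusters, and this is at most $\phi_a$. Hence $p_C\le\eta\phi_{a(C)}$, and Lemma 3 yields

$$P\le\eta LT\big(\Phi(\mathcal A)+3LP\big),\qquad\text{so}\qquad P\le\frac{\Phi(\mathcal A)}{3L}.$$

With (14) and (16), this gives

$$f(\mathcal O)\le3f(\mathcal A)+2L\lambda M\le3f(\mathcal A)+\mathrm{OPT}/4.$$

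Thus $\mathbb Ef(\mathcal A)\ge\mathrm{OPT}/12$. Inequality (14) also gives $\Phi(\mathcal A)\le9\lambda M^2$, so every port is used $O(TL^3)$ times.

*Step 4: Forming the schedule.* For each $C\in\mathcal A$, take $J_C$, a path of length at most $2\kappa$ inside $C$ from $J_C$ to a neighbor of the chosen port, and the edge to that port. Each vertex lies in at most $L$ of these clusters. The union, together with $r$, is therefore connected, with degrees and distances to $r$ of order at most $\kappa L^2=O(TL^4)$. Take a breadth-first tree of this union from $r$.

In reverse time, let each vertex, once reached, call its children in decreasing order of subtree size. Every child except the first has at most half of its parent's subtree. A root-to-leaf path thus contains at most $L$ such children, each waiting $O(TL^4)$ rounds, while a first child waits one round. All calls finish in $O(TL^5)$ rounds. Reversing time gives the required schedule, whose value is at least $f(\mathcal A)$. Each cluster is visited once, and all steps take polynomial time.

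### E. Proof of Theorem 3

*(a)* Use the leaders and relays of Algorithm 1 with $T=T^\star$, and put $B=K^{1/R}$. Each leader keeps a candidate set $V$, initially $\Theta$.

Before each stage, build a list of sets from $\mathcal S_r(T)$, starting from the empty list. For $\theta,\theta'\in V$, define

$$d(\theta,\theta')=\Big(\sum_{S\text{ listed}}h_S^2(\theta,\theta')\Big)^{1/2},\qquad z(\theta)=\sum_{\theta'\in V}e^{-d(\theta,\theta')},\qquad q_\theta(\theta')=\frac{e^{-d(\theta,\theta')}}{z(\theta)}.$$

The function $d$ is a pseudometric. Suppose that the unit ball around some $\theta_0\in V$ has more than $\max\{1,|V|/B\}$ elements. Then the atoms of $q_{\theta_0}$ are at most $1/(1+e^{-1})<3/4$. By (13) and Theorem 1, some $S$ has $G_{q_{\theta_0}}(S)\ge\gamma/2$. Append it, and repeat while such a ball exists.

To bound the length of the list, take any $\theta$ in the ball used at one iteration. We have $q_\theta\ge e^{-2}q_{\theta_0}$, so (7) gives

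$$\sum_{\theta'}q_\theta(\theta')h_S^2(\theta,\theta')\ge c:=e^{-2}\gamma/4.$$

Hypotheses at distance greater than $s=\ln(2K/c)$ from $\theta$ contribute at most $c/2$. For every other $\theta'$, appending $S$ increases $d(\theta,\theta')$ by at least $h_S^2(\theta,\theta')/(2s+1)$. Thus $z(\theta)$ shrinks by a factor $1-\Omega(1/\log K)$. Since $z(\theta)$ never increases and lies in $[1,K]$, each $\theta$ belongs to $O(\log^2K)$ of the balls used. The list therefore has $O(B\log^2K)$ entries.

Put $\zeta=1/(6RK)$ and $m=\lceil\frac32\ln(1/\zeta)\rceil=O(\log K)$. During the stage, for each listed set in turn, sample $m$ fresh blocks per agent and collect their joint likelihood. Keep the candidates whose total likelihood in this stage is at least $\zeta$ times the maximum over $V$.

Suppose that $\theta^*\in V$. By Markov's inequality, it is dropped with probability at most $K\zeta$. Applying Markov's inequality to the square root of the likelihood ratio, a candidate with $d(\theta,\theta^*)>1$ is kept with probability at most $\zeta^{-1/2}e^{-m}\le\zeta$. So, except with probability $1/(3R)$, the new set contains $\theta^*$ and has at most $\max\{1,|V|/B\}$ elements. After $R$ stages, it equals $\{\theta^*\}$ with probability at least $2/3$.

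Relaying the candidate set uses data-independent connections and can be appended to each stage. Every stage is padded to a fixed length $O(TB\log^3K)$.

*(b)* We use pointer chasing. Let $\theta=(j_1,\dots,j_R,b)$ range over $\{1,\dots,B\}^R\times\{0,1\}$. The center of a star observes $j_1$. There is one leaf for each word over $\{1,\dots,B\}$ of length $1$ to $R$. It observes the next coordinate of $\theta$ if its word is a prefix of $\theta$, and a blank otherwise. The center learns $\theta$ in $R$ rounds and the leaves learn it one round later.

Take $\theta$ uniform, and consider an $R$-stage protocol of total length $t$. A *hit* in stage $k$ occurs if the center listens to a leaf whose word begins with $(j_1,\dots,j_k)$. By induction, the absence of hits before stage $k$ is determined by the seed and $j_1,\dots,j_{k-1}$. On that event, these variables also determine the center's history and its choices for stage $k$.

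Each round thus produces a first hit with probability at most $1/B$. Without a hit, $b$ is uniform given the center's history. Its success probability is at most $\frac12+\frac t{2B}$, so (1) requires $t\ge B/3$.

### F. Proof of Theorem 4

Let $I_\mu(S)$ be the mutual information between $\theta\sim\mu$ and the blocks of $S$. It is the average KL divergence from their law under $\theta$ to the mixture law. By $D_{\rm KL}\ge2h^2$ and (7), $I_\mu(S)\ge G_\mu(S)$.

Let $\Pi$ be the competing protocol, with history laws $Q_\theta$. For either graph objective, the chain rule and Theorem 1 give

$$H(\pi)\ge\sum_{k=0}^{n-1}\mathbb E\,I_{\mu_k}(S_k)\ge\frac\alpha{432}\sum_{k=0}^{n-1}\mathbb E\,G_{\mu_k}(\Pi)\ge\frac{\alpha n}{432}\,\mathbb E\,G_{\mu_n}(\Pi),$$

where $S_k$ is the set chosen from $\mu_k$. The last step holds because $(\mu_k)$ is a martingale and $\mu\mapsto G_\mu(\Pi)$ is concave by (7).

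Agent $r$ now draws $\theta'\sim\mu_n$, simulates $\Pi$ under $\theta'$ with fresh randomness, and adopts the simulated decision. Given the history of the run, $\theta^*$ and $\theta'$ are independent with law $\mu_n$. The risk therefore exceeds $\mathcal R$ by at most

$$\mathbb E\,\mathrm{TV}(Q_{\theta^*},Q_{\theta'})\le\sqrt{2\,\mathbb E\,G_{\mu_n}(\Pi)}\le\sqrt{864\,H(\pi)/(\alpha n)}.$$

This proves (6).

### G. Proofs of Propositions 2 and 3

*Proposition 2.* Consider the run in which all observations are zero. Let $S_i^t$ be the set of agents whose observations appear in the history of $i$ after round $t$ of this run. By induction, if $\theta^*\notin S_i^t$, the actual history of $i$ equals its all-zero history. If $\theta^*\in S_i^t$, the actual history reveals $\theta^*$.

We claim that, for $t\le M-3$,

$$S_i^t=\{1,\dots,t+1\}\ \text{ if } i\le t+1,\qquad S_i^t=\{1,\dots,t\}\cup\{i\}\ \text{ if } i>t+1.$$

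This holds at $t=0$. Suppose it holds at some $t\le M-4$. Each neighbor then offers at most one new index $j$, and the resulting gain is the binary entropy of the posterior probability of $j$. At least three candidates remain, so this probability is at most $1/2$. The gain is therefore largest for the smallest new index. Agents $i\le t+1$ acquire $t+2$, and all others acquire $t+1$. This proves the claim.

At $t=M-3$, agent 1 thus has the same history under hypotheses $M-1$ and $M$. On the other hand, repeated pairing collects all observations at any chosen agent in $\lceil\log_2M\rceil$ rounds.

*Proposition 3.* A uniform nonzero parity separates any two distinct hypotheses with probability at least $1/2$. If the atoms of $q$ are at most $1/2$, some leaf therefore has gain at least $1/4$. Any agent can collect that leaf in two rounds, so $\tau\le2$.

After $t$ rounds, the center has read at most $t$ parities, and its posterior is uniform on the corresponding affine subspace. It identifies $\theta^*$ with probability at most $2^{t-k}$, which gives $T^\star\ge k-1$. If $t\le k-2$, at least three quarters of the nonzero vectors $a$ lie outside the span of the parities read. For each of them, $\langle a,\theta^*\rangle$ is a fair bit under the posterior. Averaging over $a$ gives the last claim.
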